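# What the data can tell about an NGG mixture: sharp truncation thresholds and the minimax rate for the discount parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-NGG process replaces a normalized generalized gamma (NGG) process, with discount σ ∈ (0,1), by its jumps larger than ε. We determine how small ε must be for n observations drawn from a Gaussian mixture to carry no evidence of the truncation. For location mixtures in ℝᵈ, with known covariance Σ and a known Gaussian base measure of covariance Σ/κ₀, the threshold is

$$\varepsilon=n^{-\gamma+o(1)},\qquad \gamma=\frac{\tanh t}{t},\qquad \cosh t=1+\frac{\kappa_0}{\sigma}.$$

Above it, log ε can be estimated. Below it, the laws of the sample under the truncated and the untruncated model merge in total variation. For univariate location-scale mixtures with a normal-inverse-gamma base measure, the threshold is of exact order 1/n. For the untruncated location mixture we also prove that the minimax rate for estimating σ is exactly $(\log n)^{-1-d/2}$.

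**Keywords:** Bayesian nonparametric mixture models, normalized generalized gamma process, a priori truncation, discount parameter, Mehler's formula.

## 1 Introduction

This work has two goals. The first is to find the coarsest truncation of the small jumps of an NGG mixing measure that a sample of size n cannot detect. The second is to find how much such a sample says about the discount parameter σ.

Both questions come from Argiento, Bianchini and Guglielmi (2016a). They approximate the NGG process of Lijoi et al. (2007) by its jumps larger than ε, prove convergence as ε → 0, and build a blocked Gibbs sampler for the resulting Gaussian mixture; see also Argiento et al. (2016b). They give ε and σ prior distributions, so that the data may choose the degree of approximation, and they report the posteriors of both. What these posteriors can learn is left open.

The usual measure of truncation error is the total variation distance between the marginal laws of the data (Ishwaran and James, 2001; Campbell et al., 2019; Nguyen et al., 2024). The standard bound for it is the probability that some observation is allocated to a discarded atom. Here this bound is of order $n\varepsilon^{1-\sigma}$. Since about $\varepsilon^{-\sigma}$ jumps are retained, it asks for more than $n^{\sigma/(1-\sigma)}$ of them, which is prohibitive when σ is close to one. Arbel et al. (2019) control the discarded mass almost surely, and Mena et al. (2026) avoid truncation by augmentation. For Dirichlet process mixtures fitted to data from a finite mixture, Ascolani (2026) shows that of the order of log n components are needed to reproduce the posterior clustering.

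As for σ, it can be estimated at the rate $n^{-\sigma/2}$ when the draws from the random measure are observed directly (Franssen and van der Vaart, 2022). In a mixture these draws are latent.

We prove three results, for σ ∈ (0,1) and data drawn from the model.

1. In the Gaussian location mixture with known covariance and conjugate Gaussian base measure, the truncation is detectable above $\varepsilon=n^{-\gamma+o(1)}$ and undetectable below it, with γ as in the abstract (Theorem 1). The exponent is less than one and does not depend on the dimension. Thus $n^{\sigma\gamma+o(1)}$ jumps suffice, which is polynomially fewer than the $n^\sigma$ clusters of an NGG sample.
2. In the same model, without truncation, the minimax rate for σ is $(\log n)^{-1-d/2}$ (Theorem 2).
3. In the univariate location-scale mixture that Argiento et al. (2016a) fit to the Galaxy data, the truncation is undetectable if nε → 0 and detectable if nε → ∞ (Theorem 3).

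For instance, when σ = 0.8 the standard bound asks for more than $n^4$ jumps. The thresholds correspond to $n^{0.8}$ jumps in the location-scale model, and to about $n^{0.49}$ in the location model with κ₀ = 1.

The proofs rest on the following idea. Observations do fall in the discarded atoms, but the effect of those atoms on the density can be reproduced by small changes in the retained jumps, and these changes hardly alter the prior. In the location model the limit of this mechanism can be computed exactly, because the heavy tails of the jumps select a weight for which the Gaussian kernel becomes a Mehler kernel.

Several tools are borrowed. Hermite expansions were used for minimax bounds in normal mixtures by Kim (2014), and Mehler's formula by Polyanskiy and Wu (2021). Moment matching for normal mixtures is used in Ghosal and van der Vaart (2001). Moving jumps to bound a total variation distance is a classical technique (Davydov et al., 1998). Carpentier et al. (2021) study the related question of when the small jumps of a Lévy process can be replaced unnoticed.

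Section 2 introduces the models. Section 3 contains the spectral representation of the location mixture and the main lemma. Sections 4 and 5 treat ε and σ in that model, and Section 6 treats location-scale mixtures. Section 7 concludes. Estimates on Hermite functions are proved in the Appendix.

## 2 ε-NGG process mixtures

Fix σ ∈ (0,1), κ > 0 and a non-atomic probability measure $P_0$. Let $(J_j,\theta_j)$ be the points of a Poisson process with intensity $\rho_\sigma(s)\,ds\,P_0(d\theta)$, where

$$\rho_\sigma(s)=\frac{\kappa}{\Gamma(1-\sigma)}\,s^{-1-\sigma}e^{-s}.$$

The NGG process is $P_{(0)}=\mu/T$, where $\mu=\sum_jJ_j\delta_{\theta_j}$ and $T=\sum_jJ_j$. The number $N_\varepsilon$ of jumps larger than ε is Poisson with mean $\Lambda_\varepsilon\asymp\varepsilon^{-\sigma}$. The ε-NGG process $P_{(\varepsilon)}$ keeps these atoms, adds one independent atom with the same distribution, and normalizes. We take ε ∈ [0,1] and consider

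$$X_i\mid\theta_i\overset{ind}{\sim}k(\cdot;\theta_i),\qquad \theta_1,\dots,\theta_n\mid P_{(\varepsilon)}\overset{iid}{\sim}P_{(\varepsilon)}.$$

We write $\mathbb M_{n,\varepsilon}$ for the marginal law of $(X_1,\dots,X_n)$ and $d_{TV}$ for total variation distance. Two specifications are studied.

- **(L)** $k(\cdot;\theta)=\mathcal N_d(\theta,\Sigma)$ and $P_0=\mathcal N_d(m_0,\Sigma/\kappa_0)$, with $m_0,\Sigma,\kappa_0$ known.
- **(LS)** $k(\cdot;\theta)=\mathcal N(\vartheta,\varsigma^2)$ on ℝ, with $\theta=(\vartheta,\varsigma^2)$. Under $P_0$, $\vartheta\mid\varsigma\sim\mathcal N(m_0,\varsigma^2/\kappa_0)$ and $\varsigma^2\sim inv\text{-}gamma(a,b)$.

After an affine change of the data, $m_0=0$ and Σ = I. The letters c and C denote positive constants that do not depend on n or ε and may change from line to line. "With high probability" means with probability tending to one.

The additional atom is harmless. The point process of the ε-NGG atoms has density $N_\varepsilon/\Lambda_\varepsilon$ with respect to the Poisson process of the jumps larger than ε. The two laws are therefore within $\Lambda_\varepsilon^{-1/2}$ in total variation. The density has second moment at most $1+1/\Lambda_1$, so events of high probability for the Poisson process keep high probability, uniformly in ε ≤ 1. The total mass of the retained jumps and its inverse are bounded in probability, uniformly in ε.

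We use two standard Hellinger bounds. If $F,F'\ge0$ have integrals $T,T'>0$, then

$$d_{TV}^2\big((F/T)^{\otimes n},(F'/T')^{\otimes n}\big)\le\frac{4n}{T}\int(\sqrt F-\sqrt{F'})^2\le\frac{4n}T\int|F-F'|.\tag{1}$$

For Poisson processes with intensities $\tilde\nu\ll\nu'$, the squared total variation distance is at most $\int(d\tilde\nu/d\nu'-1)^2d\nu'$.

Finally, fix a probability density $\pi_*$ supported by [1,2] whose square root is Lipschitz on ℝ.

**Lemma 1.** *If $V$ has iid coordinates with density $\pi_*$, then $d_{TV}(\mathcal L(V+\Delta),\mathcal L(V))\le C|\Delta|$ for every vector Δ, with C independent of the dimension.*

*Proof.* The squared Hellinger distance in coordinate $i$ is at most $C\Delta_i^2$, and squared Hellinger distances are subadditive over products. □

## 3 Gaussian location mixtures

In Sections 3–5 we assume (L). Put $v=\sigma/\kappa_0$ and define t > 0, β, γ and λ by

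$$\cosh t=1+\frac1v,\qquad\beta=\tanh t=\frac{\sqrt{1+2v}}{1+v},\qquad\gamma=\frac\beta t,\qquad\lambda^2=\frac1{v\beta}.$$

We describe an atom $(J,\theta)$ by its rescaled location $y=\lambda\theta$ and its *relative size* $r=J/w(y)$, where

$$w(y)=e^{-\beta|y|^2/2}=e^{-|\theta|^2/(2v)}.$$

The density of $P_0$ is proportional to $w^\sigma$. Hence the points $(r,y)$ have intensity

$$c\,r^{-1-\sigma}e^{-rw(y)}\,dr\,dy,\tag{2}$$

which is dominated by a translation invariant one. The truncation keeps the points with $r>\varepsilon/w(y)$.

Let φ be the standard normal density on ℝᵈ. For a finite measure ξ with total mass $\|\xi\|$, set

$$F_\xi(x)=\int w(y)\,\phi(x-y/\lambda)\,\xi(dy).$$

For $\xi=\sum_jr_j\delta_{y_j}$ this is the unnormalized mixture density. If ξ is random, $\mathbb M_n(\xi)$ denotes the marginal law of a sample of size n from $F_\xi/\int F_\xi$, with any convention when ξ = 0.

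Let $h_{\mathbf k}$, $\mathbf k\in\mathbb N_0^d$, be the orthonormal Hermite functions, and let $|\mathbf k|=\sum_ik_i$. They satisfy $|h_{\mathbf k}|\le1$ (Indritz, 1961). Mehler's formula (Thangavelu, 1993) states that, for u > 0,

$$\sum_{\mathbf k}e^{-u(|\mathbf k|+d/2)}h_{\mathbf k}(y)h_{\mathbf k}(y')=(2\pi\sinh u)^{-d/2}\exp\Big\{-\frac{\coth u}2(|y|^2+|y'|^2)+\frac{y\cdot y'}{\sinh u}\Big\}.\tag{3}$$

**Lemma 2.** *Let $y(x)=\lambda vx/(1+v)$ and*

$$q(x)=e^{-|x|^2/(2+2v)}=e^{-(\sinh t)|y(x)|^2/2}.$$

*Let $e_{\mathbf k}(x)=\alpha^{d/2}h_{\mathbf k}(\alpha x)$ with $\alpha^2=\beta/2$. There is a constant $c_1>0$ such that, for every finite measure ξ,*

$$F_\xi(x)=(2\pi)^{-d/2}q(x)\int e^{-\coth(t/2)\,|y-y(x)|^2/2}\,\xi(dy),\tag{4}$$

$$F_\xi(x)=c_1\sqrt{q(x)}\,\sum_{\mathbf k}e^{-t|\mathbf k|/2}\,\xi(h_{\mathbf k})\,e_{\mathbf k}(x).\tag{5}$$

*Proof.* We have $\sinh t=\sqrt{1+2v}/v$, $\coth(t/2)=\sqrt{1+2v}$ and $\sinh(t/2)=(2v)^{-1/2}=\alpha\lambda$. Completing the square gives (4). Moreover, with $\theta=y/\lambda$, the function $w(y)\phi(x-\theta)/\sqrt{q(x)}$ is proportional to

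$$\exp\Big\{-\frac{1+2v}{4(1+v)}|x|^2+x\cdot\theta-\frac{1+v}{2v}|\theta|^2\Big\}.$$

This is the exponential in (3) with $u=t/2$, evaluated at $(\alpha x,y)$. □

Formula (5) suggests that n observations reveal the coefficients $\xi(h_{\mathbf k})$ with $e^{t|\mathbf k|}<n$. These Hermite functions live on the ball $|y|^2\le2\log n/t$, and $w=n^{-\gamma}$ on its boundary. This is the origin of γ.

To make the argument precise, set

$$L=\log n,\qquad W=L^{1/3}\log L,\qquad u=\Big(\frac{\log L}L\Big)^{1/3},$$

$$m=\Big\lceil\frac{L+\log^2L}t\Big\rceil,\qquad m_-=\Big\lfloor\frac{L-\log^2L}t\Big\rfloor.$$

A quantity is *negligible* if it is $O(L^{-A})$ for every A. Let $H=(h_{\mathbf k})_{|\mathbf k|\le m}$, a vector of dimension $O(L^d)$. Tile ℝᵈ with cubes of side $\eta=c_*m^{-1/2}$, where $c_*$ is a small constant. Let $\mathcal Q$ be the set of cubes that meet $\{|y|^2\le2m+W\}$, and let B be their union. There are $O(L^d)$ such cubes.

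**Lemma 3.** *For $c_*$ small enough and n large:*

*(a) $\sup_{y\notin B}|H(y)|$ and $\int_{B^c}|H|^2$ are negligible.*

*(b) For any points $y_Q\in Q$ and any g in the span of H, $\ \eta^d\sum_{Q\in\mathcal Q}g(y_Q)^2\ge\|g\|_2^2/4$.*

*(c) Let $g(y)=\exp\{-|y-y_0|^2/(2\tanh u)\}$, with $|y_0|^2\le2m_--W$. Let $g^-$ be its orthogonal projection on the span of $\{h_{\mathbf k}:|\mathbf k|\le m_-\}$. Then $\sup|g-g^-|$ is negligible, uniformly in $y_0$.*

The proof is in the Appendix.

Choose $R=C_0\sqrt L$ so large that $B\subset\{|y|\le R\}$ and $P_0(|\lambda\theta|>R)\le n^{-3}$. With high probability the jumps located outside this ball sum to less than $n^{-2}$. By (1), deleting them changes the law of the sample by o(1). We do so in Section 4 and in the proof of Theorem 2(ii).

By (2), the total relative size of the remaining atoms is dominated by a positive stable variable of scale $O(R^{d/\sigma})$. It is therefore at most $L^K$ with high probability, for any large constant K.

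The next lemma is the main tool. Put $r_0=\eta^{d/\sigma}$, so that $r_0^{-\sigma}\asymp L^{d/2}$.

**Lemma 4.** *Let $\xi=\sum_jr_j\delta_{y_j}$, where the $(r_j,y_j)$ form a Poisson process with intensity at least $c\,r^{-1-\sigma}$ on $[r_0/L,2r_0]\times B$. Let $(\zeta,\zeta')$ be a pair of random measures independent of ξ. Suppose that $\|\xi\|,\|\zeta\|,\|\zeta'\|\le L^K$ with high probability. Then, with $D=\zeta'(H)-\zeta(H)$,*

$$d_{TV}\big(\mathbb M_n(\xi+\zeta),\mathbb M_n(\xi+\zeta')\big)\le C\,\mathbb E\min\{1,\,r_0^{\sigma/2-1}|D|\}+o(1).$$

*Proof.* We first select one adjustable atom in each cube. Let $r^{(i)}=2^{-i}r_0$ for $0\le i\le\log_2L$. By superposition, ξ is the sum of a remainder and of independent groups indexed by a cube $Q\in\mathcal Q$ and a level $i$. Each group has a Poisson$(c'2^{i\sigma})$ number of atoms, with uniform locations in Q and independent relative sizes $r^{(i)}V$, where $V\sim\pi_*$. Indeed, such a group has intensity $c'(r^{(i)})^{-1-\sigma}\pi_*(r/r^{(i)})$, which is below $c\,r^{-1-\sigma}$ for small $c'$.

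Every cube has a non-empty group, except with probability at most $CL^de^{-cL^\sigma}$. We condition on this event. In Q, select the first atom of the first non-empty level $i(Q)$. Call its location $y_Q$ and its relative size $r^{(i(Q))}V_Q$. The three families $(y_Q)$, $(i(Q))$ and $(V_Q)$ are independent, and

$$\mathbb E\,4^{i(Q)}\le C+C\sum_{i\ge1}4^i\exp(-c'2^{(i-1)\sigma})\le C.$$

Next we adjust the selected atoms. By Lemma 3(b), the system $\sum_Q\Delta_QH(y_Q)=D$ is solvable, and its solution of least norm satisfies

$$|\Delta|\le2\eta^{d/2}|D|=2r_0^{\sigma/2}|D|.$$

This solution depends only on D and $(y_Q)$. Put $S^2=\sum_Q(\Delta_Q/r^{(i(Q))})^2$. Averaging over the levels gives

$$\mathbb E\big(S^2\mid D,(y_Q)\big)\le Cr_0^{\sigma-2}|D|^2.\tag{6}$$

Define $\tilde\xi=\xi+\sum_Q\Delta_Q\delta_{y_Q}$ if $S\le1/2$, and $\tilde\xi=\xi$ otherwise. This is a nonnegative measure of mass at most $\|\xi\|+CL^d$. Apply Lemma 1 conditionally on everything except $(V_Q)$. It gives

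$$d_{TV}\big(\mathbb M_n(\xi+\zeta),\mathbb M_n(\tilde\xi+\zeta)\big)\le C\,\mathbb E\min(1,S).$$

We also have $\mathbb P(S>1/2)\le2\,\mathbb E\min(1,S)$. By (6) and Jensen's inequality, both quantities are bounded as in the statement.

It remains to compare $\tilde F=F_{\tilde\xi+\zeta}$ with $F=F_{\xi+\zeta'}$ when $S\le1/2$ and the three masses are at most $L^K$. The two underlying measures have the same Hermite coefficients for $|\mathbf k|\le m$, and all their coefficients are at most $L^C$ in absolute value.

Let $\Omega=\{x:|y(x)|^2\le2L/t\}$. For $x\in\Omega$ the point $y(x)$ lies in a cube of $\mathcal Q$, and that cube contains an atom of relative size at least $r_0/L$. By (4), $F\ge L^{-C}q$ on Ω, and in particular $\int F\ge L^{-C}$. By (5),

$$\int_\Omega\frac{(F-\tilde F)^2}F\le L^C\int\frac{(F-\tilde F)^2}q\le L^C\sum_{|\mathbf k|>m}e^{-t|\mathbf k|}\le\frac{L^Ce^{-\log^2L}}n.$$

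By (4) again,

$$\int_{\Omega^c}(F+\tilde F)\le L^C\int_{\Omega^c}q\le L^Cn^{-(\sinh t)/t}.$$

Since $\sinh t>t$, the middle term of (1) tends to zero. □

## 4 The truncation level

**Theorem 1.** *Assume (L), with σ ∈ (0,1) and κ > 0 fixed, and let $W=(\log n)^{1/3}\log\log n$. As n → ∞:*

*(i) $d_{TV}(\mathbb M_{n,\varepsilon},\mathbb M_{n,0})\to0$, uniformly over $0\le\varepsilon\le n^{-\gamma}e^{-W}$.*

*(ii) There are estimators $\hat\ell_n$, built using the value of σ, such that*

$$\sup_{0\le\varepsilon\le1}\mathbb M_{n,\varepsilon}\Big(\big|\hat\ell_n-\min\{\log(1/\varepsilon),\gamma\log n\}\big|>W/2\Big)\to0.$$

*(iii) $d_{TV}(\mathbb M_{n,\varepsilon},\mathbb M_{n,0})\to1$, uniformly over $n^{-\gamma}e^W\le\varepsilon\le1$.*

*Proof.* (i) Since $\Lambda_\varepsilon\to\infty$, the additional atom can be dropped. Let ξ collect the jumps larger than ε, let ζ′ collect the others, and let ζ = 0. On B,

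$$-\log w\le\beta m+\beta W/2+O(1)\le\gamma L+W/2$$

for large n, because β < 1. Hence $\varepsilon/w\le e^{-W/2}<r_0/L$ on B, and ξ satisfies the assumption of Lemma 4.

By (2), $\mathbb E\,\zeta'(B)\le CL^{d/2}e^{-(1-\sigma)W/2}$. Furthermore,

$$|D|\le CL^{d/2}\,\zeta'(B)+\|\zeta'\|\sup_{y\notin B}|H(y)|.$$

Lemma 3(a) shows that $r_0^{\sigma/2-1}|D|\to0$ in probability, and Lemma 4 gives the claim.

(ii) Let $i_{\max}=\lfloor\beta(m_--W/2)\rfloor$. For large n, $\gamma L-W/2\le i_{\max}\le\gamma L$. For each integer $0\le i\le i_{\max}$, choose $y^{(i)}$ with $w(y^{(i)})=e^{-i}$. Let $g_i$ and $g_i^-$ be the functions of Lemma 3(c) with $y_0=y^{(i)}$. Define

$$\psi_i(x)=\frac1{c_1\sqrt{q(x)}}\sum_{|\mathbf k|\le m_-}e^{t|\mathbf k|/2}\langle g_i,h_{\mathbf k}\rangle\,e_{\mathbf k}(x),\qquad Z_i=\frac1n\sum_{j=1}^n\psi_i(X_j).$$

Now let ξ collect all the atoms of the ε-NGG process in the ball $|y|\le R$, and put $T=\int F_\xi$. By (5), $\mathbb E(Z_i\mid\xi)=\xi(g_i^-)/T$. By (4), $F_\xi\le\|\xi\|q$, so

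$$\operatorname{Var}(Z_i\mid\xi)\le\frac{\|\xi\|}{nT}\int\psi_i^2q\le\frac{C\|\xi\|e^{tm_-}}{nT}\le\frac{C\|\xi\|}Te^{-\log^2L}.$$

Fix a large $K\ge(d+2)/\sigma$. With high probability, $\|\xi\|\le L^K$ and $1/L\le T\le L$. Chebyshev's inequality, a union bound and Lemma 3(c) then give, with high probability,

$$\max_i|Z_i-\xi(g_i)/T|\le L^{-K-3}.\tag{7}$$

Let $U_i$ be the ball of radius $c_2W/\sqrt L$ around $y^{(i)}$. For small $c_2$ we have $|\log w+i|\le W/6$ on $U_i$. Outside $U_i$,

$$g_i\le\exp\{-cW^2/(Lu)\}=\exp\{-c(\log L)^{5/3}\},$$

which is negligible. There are two cases of interest.

- Suppose $\log(1/\varepsilon)\le i-W/3$. A retained atom in $U_i$ would have relative size at least $e^{W/6}>L^K$, so there is none. Hence $\xi(g_i)/T$ is negligible.
- Suppose $\log(1/\varepsilon)\ge i+W/3$. Then all atoms in $U_i$ of relative size at least $L^{-K}$ are retained. The ball of radius $\sqrt u$ around $y^{(i)}$ lies in $U_i$, and $g_i\ge e^{-1}$ on it. By (2), the expected number of such atoms in this ball is at least $cu^{d/2}L^{K\sigma}\ge L$. With high probability there is one for every such $i$, and then $\xi(g_i)/T\ge e^{-1}L^{-K-1}$.

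Let $\hat\ell_n$ be the largest $i$ with $Z_i>L^{-K-2}$, and zero if there is none. By (7) and the two cases, with high probability,

$$\min\{\log(1/\varepsilon)-W/3-1,\ i_{\max}\}\le\hat\ell_n\le\min\{\log(1/\varepsilon)+W/3,\ i_{\max}\}.\tag{8}$$

All the bounds are uniform in ε, and (ii) follows.

(iii) By (8), with high probability $\hat\ell_n\ge\gamma L-W/2$ when ε = 0, while $\hat\ell_n\le\gamma L-2W/3$ when $\varepsilon\ge n^{-\gamma}e^W$. □

The theorem describes the posterior of the truncation level when the prior is placed on its exponent.

**Corollary 1.** *Assume (L). Let $\varepsilon=n^{-E}$, where E has a fixed prior ϖ on (0,∞] with $\varpi\{\gamma\}=0$. The following hold in probability under the joint law of E and the data.*

*(a) On $\{E<\gamma\}$, the posterior concentrates at the true value of E.*

*(b) On $\{E>\gamma\}$, the posterior converges in total variation to the prior conditioned on $\{E>\gamma\}$.*

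*Proof.* Let E′ be a draw from the posterior. The pairs (E, data) and (E′, data) have the same law, so Theorem 1(ii) gives $\min(E',\gamma)-\min(E,\gamma)\to0$ in probability. This proves (a). It also shows that the posterior mass of $(0,\gamma)$ vanishes on $\{E>\gamma\}$.

Conditionally on $E>\gamma$, Theorem 1(i) and dominated convergence show that the joint law of E and the data is within o(1) of $\varpi(\cdot\mid E>\gamma)\otimes\mathbb M_{n,0}$ in total variation. This proves (b). □

There is also a consequence for clustering. Take $\varepsilon=n^{-e}$ with $\gamma<e<1$. The number $K_n$ of clusters is $O_P(n^{\sigma e})$ under the ε-NGG model, whereas $K_n/n^\sigma$ has a positive limit under the NGG model (Lijoi et al., 2007). By Theorem 1(i), for data from either model the Bayes factor between the two tends to one. Yet their posteriors for $K_n$ differ by a power of n.

## 5 The discount parameter

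In this section ε = 0, and the law of the sample is denoted by $\mathbb M_n^{\sigma,\kappa}$.

**Theorem 2.** *Assume (L).*

*(i) Let σ and κ range over compact subsets of (0,1) and (0,∞). There are estimators $\hat\sigma_n$ such that*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{\sigma,\kappa}\ \mathbb M_n^{\sigma,\kappa}\big(|\hat\sigma_n-\sigma|>A(\log n)^{-1-d/2}\big)=0.$$

*(ii) For every σ ∈ (0,1) and κ > 0 there is C such that, for every A > 0 and every sequence with $|\sigma_n-\sigma|\le A(\log n)^{-1-d/2}$,*

$$\limsup_{n\to\infty}d_{TV}(\mathbb M_n^{\sigma_n,\kappa},\mathbb M_n^{\sigma,\kappa})\le CA.$$

*Hence no estimator has error $o_P((\log n)^{-1-d/2})$ uniformly over a neighbourhood of σ, even if κ is known.*

*Proof.* (i) Removing the factor $e^{-s}$ from $\rho_\sigma$ gives the stable process. The NGG jump process has the bounded density $e^{\kappa/\sigma-T}$ with respect to it. It is therefore enough to treat the stable process.

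Fix an integer p with $p\sigma>1$ over the whole range of σ. Let $N=\lfloor c_3\sqrt L\rfloor$, with $c_3$ small, and consider the periodic function

$$G(z)=\prod_{i=1}^d\Big(\frac{\sin\pi Nz_i}{N\sin\pi z_i}\Big)^{2p}=\sum_{\mathbf k\in\mathbb Z^d,\ |\mathbf k|_\infty\le pN}G_{\mathbf k}\,e^{2\pi\mathrm i\,\mathbf k\cdot z}.$$

Its coefficients are nonnegative and sum to one. The integrals of $G^\sigma$ and $G^{\sigma/2}$ over $[0,1]^d$ are both of order $N^{-d}$.

For $|y|\le N$ and $z\in[0,1]^d$, put

$$g_{y,z}(\theta)=e^{y\cdot\theta}G(\theta-z),\qquad S_{y,z}=\mu(g_{y,z}).$$

With $\omega_{\mathbf k}=y+2\pi\mathrm i\mathbf k$, the real-valued statistic

$$\hat S_{y,z}=\frac1n\sum_{j=1}^n\sum_{\mathbf k}G_{\mathbf k}\,e^{-2\pi\mathrm i\,\mathbf k\cdot z}\exp\big(\omega_{\mathbf k}\cdot X_j-\omega_{\mathbf k}\cdot\omega_{\mathbf k}/2\big)$$

has conditional mean $S_{y,z}/T$ given μ. The marginal law of $X_j$ is $\mathcal N_d(0,(1+1/\kappa_0)I)$. Therefore, for small $c_3$,

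$$\mathbb E\big(\hat S_{y,z}-S_{y,z}/T\big)^2\le e^{CN^2}/n\le n^{-1/2}.\tag{9}$$

Take a bounded function $\chi_1$ supported by the unit ball, with $\int\chi_1=0$ and $\int|y|^2\chi_1(y)\,dy=2\kappa_0$. Let $\chi_N(y)=N^{-d-2}\chi_1(y/N)$, and define

$$\hat\sigma_n=\iint\chi_N(y)\log\max\{\hat S_{y,z},n^{-1/8}\}\,dz\,dy,\qquad U=\iint\chi_N(y)\log S_{y,z}\,dz\,dy.$$

We first compute the mean of U. The variable $S_{y,z}$ is distributed as $A_{y,z}^{1/\sigma}$ times a standard positive stable variable, where

$$A_{y,z}=\frac\kappa\sigma\int g_{y,z}^\sigma\,dP_0=\frac\kappa\sigma\,e^{\sigma^2|y|^2/(2\kappa_0)}A_0(z-\sigma y/\kappa_0),\qquad A_0(z)=\int G(\theta-z)^\sigma P_0(d\theta).$$

The function $A_0$ is periodic. It is of order $N^{-d}$, because the periodized density of $P_0$ is bounded above and below. By periodicity,

$$\int\mathbb E\log S_{y,z}\,dz=\sigma|y|^2/(2\kappa_0)+\text{const},$$

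where the constant does not depend on y. Hence $\mathbb EU=\sigma$.

For the variance we use the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7). It bounds the variance of a square integrable functional by the expected squared change caused by adding one point, integrated against the intensity.

Adding $(s,\theta)$ changes $\log S_{y,z}$ by $\log(1+sg_{y,z}(\theta)/S_{y,z})$. The expected square of this change, integrated against the stable intensity in s, is

$$C\,g_{y,z}(\theta)^\sigma\,\mathbb ES_{y,z}^{-\sigma}\le C\,g_{y,z}(\theta)^\sigma/A_{y,z}.$$

After multiplication by the density of $P_0$, this is at most $CN^dG(\theta-z)^\sigma e^{-\kappa_0|\theta-\sigma y/\kappa_0|^2/2}$. Minkowski's inequality and then Young's convolution inequality give

$$\operatorname{Var}U\le C\int\Big(\iint|\chi_N(y)|\,N^{d/2}G(\theta-z)^{\sigma/2}e^{-\kappa_0|\theta-\sigma y/\kappa_0|^2/4}\,dz\,dy\Big)^2d\theta\le CN^{-d}\|\chi_N\|_2^2.$$

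The right side is of order $N^{-2d-4}\asymp L^{-d-2}$.

Finally, omitting the subscripts,

$$\big|\log\max\{\hat S,n^{-1/8}\}-\log(S/T)\big|\le n^{1/8}|\hat S-S/T|+n^{-1/8}\,T/S.$$

Here $\mathbb ES^{-1}\le CN^{d/\sigma}$ and $T=O_P(1)$. The term log T cancels in the integral because $\int\chi_N=0$. By (9), $\hat\sigma_n-U=O_P(n^{-1/8}N^{d/\sigma})$. All the bounds are uniform on the compact parameter sets, so (i) follows.

(ii) Write $\sigma'=\sigma_n$ and $\delta=|\sigma'-\sigma|$, and note that $\delta L\to0$. We use the coordinates $(r,y)$ of σ for both processes.

On $|y|\le R$ we have $w^{\sigma-\sigma'}\asymp1$, so the intensity for σ′ is of order $r^{-1-\sigma'}e^{-rw}$. Both processes therefore meet the intensity and mass conditions of Lemma 4, and so do their versions with κ/2 in place of κ.

Write each process as the sum of two independent halves with parameter κ/2. We replace σ by σ′ in one half at a time, with the other half playing the role of ξ. By Lemma 4, it suffices to couple a half ζ of parameter σ with a measure ζ′ such that:

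- the law of ζ′ is within $C\delta L^{1+d/2}$, in total variation, of that of a half of parameter σ′;
- $r_0^{\sigma/2-1}\,\mathbb E|D|\le C\delta L^{1+d/2}$, and $\|\zeta'\|\le L^K$ with high probability.

Define the increasing map Φ by

$$\frac{\Phi(s)^{-\sigma'}}{\sigma'\Gamma(1-\sigma')}=\frac{s^{-\sigma}}{\sigma\Gamma(1-\sigma)}.$$

It carries the σ-stable intensity to the σ′-stable one. For $s\le1$,

$$|\Phi(s)-s|+|\Phi^{-1}(s)-s|\le C\delta(1+|\log s|)\,s^{1-C\delta}.\tag{10}$$

Let $s_y=r_0w(y)$ and $\chi(x)=\max\{0,\min(1,2-x)\}$. To obtain ζ′, replace each jump s of ζ, located at y, by Φ(s) with probability $\chi(s/s_y)$, independently of the others.

The result is a Poisson process. Its intensity $\tilde\nu$ has the following density with respect to the intensity ν′ of a half of parameter σ′:

$$\frac{d\tilde\nu}{d\nu'}=\{1-\chi(s/s_y)\}\frac{\rho_\sigma(s)}{\rho_{\sigma'}(s)}+\chi\big(\Phi^{-1}(s)/s_y\big)\,e^{s-\Phi^{-1}(s)}.$$

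Recall that $|\log s_y|\le CL$. There are three ranges of s.

- For $s_y/2\le s\le3s_y$, the density is $1+O(\delta L)$, by (10) and because χ is Lipschitz.
- For $s>3s_y$, it equals $\rho_\sigma/\rho_{\sigma'}=1+O(\delta(L+s))$.
- For $s<s_y/2$, it equals $e^{s-\Phi^{-1}(s)}$. By (10), this range contributes $O(\delta^2)$ to $\int(d\tilde\nu/d\nu'-1)^2d\nu'$.

Since $\nu'\{s\ge s_y/2\}\le Cr_0^{-\sigma}R^d\le CL^d$, we obtain

$$\int(d\tilde\nu/d\nu'-1)^2\,d\nu'\le C\delta^2L^{d+2}.$$

This proves the first requirement.

Only atoms with $r\le2r_0$ move. By (10), their relative size changes by at most $b(r)=C\delta(L+|\log r|)r^{1-C\delta}$, and

$$\int_0^{2r_0}b(r)^j\,r^{-1-\sigma}dr\le C(\delta L)^jr_0^{j-\sigma},\qquad j=1,2.$$

The case $j=1$ gives the bound on $\|\zeta'\|$. It also shows that the mean of $\zeta'-\zeta$ has a density bounded by $C\delta Lr_0^{1-\sigma}$ on $|y|\le R$. Bessel's inequality yields

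$$|\mathbb ED|^2\le C(\delta L)^2r_0^{2-2\sigma}R^d.$$

The case $j=2$ shows that each of the $O(L^d)$ coordinates of D has variance at most $C(\delta L)^2r_0^{2-\sigma}$. Hence $\mathbb E|D|^2\le C(\delta L)^2r_0^{2-\sigma}L^d$, which proves the second requirement.

The last assertion of the theorem follows by the two-point argument. □

A Pitman–Yor process with discount σ and strength $\theta_*>0$ is a mixture of NGG processes with $\kappa/\sigma\sim gamma(\theta_*/\sigma,1)$ (Pitman and Yor, 1997, Proposition 21). These mixing laws are continuous in σ in total variation. Integrating the two parts of Theorem 2 over κ gives the same minimax rate for Pitman–Yor mixtures of type (L) with fixed positive strength.

## 6 Location-scale mixtures

Under (LS), components with large variance give the mixture a polynomial tail. This exposes the small jumps and moves the threshold down to 1/n.

**Theorem 3.** *Assume (LS), with σ ∈ (0,1) and $\kappa,\kappa_0,a,b>0$ fixed. Let $\varepsilon=\varepsilon_n\in(0,1]$.*

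*(i) If $n\varepsilon\to0$, then $d_{TV}(\mathbb M_{n,\varepsilon},\mathbb M_{n,0})\to0$.*

*(ii) If $n\varepsilon\to\infty$, then $d_{TV}(\mathbb M_{n,\varepsilon},\mathbb M_{n,0})\to1$.*

*Proof.* Parametrize the kernel by $\theta=(z,\log\varsigma)$, where $z=\vartheta/\varsigma$. Under $P_0$, $z\sim\mathcal N(0,1/\kappa_0)$ is independent of log ς, whose density is proportional to $\varsigma^{-2a}e^{-b/\varsigma^2}$. Put $\varrho=(1+1/\kappa_0)^{1/2}$. Given ς, an observation from a fresh atom is $\mathcal N(0,\varrho^2\varsigma^2)$.

(i) Drop the additional atom. Write the unnormalized NGG mixture density as $F=F_>+F_\le$, according to whether the jumps exceed ε. Put $\bar F=F_>+\mathbb EF_\le$. We compare F with $\bar F$, and then $\bar F$ with $F_>$.

*Step 1: replacing the small jumps by their mean.* Let $\langle x\rangle=1+|x|$. Direct integration gives

$$\mathbb EF_\le(x)\le C\varepsilon^{1-\sigma}\langle x\rangle^{-2a-1},\qquad\operatorname{Var}F_\le(x)\le C\varepsilon^{2-\sigma}\langle x\rangle^{-2a-2}.$$

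The set $\Theta_x=\{|z|\le1,\ \langle x\rangle\le\varsigma\le2\langle x\rangle\}$ has $P_0$-mass at least $c\langle x\rangle^{-2a}$, and $F(x)\ge c\,\mu(\Theta_x)/\langle x\rangle$. Integrating the Laplace transform of $\mu(\Theta_x)$ gives $\mathbb E[1/\mu(\Theta_x)]\le CP_0(\Theta_x)^{-1/\sigma}$. By conditional Jensen,

$$\mathbb E[1/\bar F(x)]\le\mathbb E[1/F(x)]\le C\langle x\rangle^{1+2a/\sigma}.$$

Let $x_\varepsilon=\varepsilon^{-\sigma/(2a)}$. Bound $(\sqrt F-\sqrt{\bar F})^2$ by $(F-\bar F)^2/\bar F$ for $|x|\le x_\varepsilon$, and by $|F-\bar F|$ elsewhere. Since $F-\bar F$ is independent of $\bar F$,

$$\mathbb E\int(\sqrt F-\sqrt{\bar F})^2\le C\varepsilon^{2-\sigma}x_\varepsilon^{2a(1/\sigma-1)}+C\varepsilon^{1-\sigma}x_\varepsilon^{-2a}\le C\varepsilon.$$

By (1), F and $\bar F$ give sample laws at distance o(1).

*Step 2: absorbing the mean.* We have $\mathbb EF_\le=\int k(\cdot;\theta)\,\nu_\varepsilon(d\theta)$, where $\nu_\varepsilon$ is $\int_0^\varepsilon s\rho_\sigma(s)\,ds$ times the law of $(0,\log(\varrho\varsigma))$. For $j\in\mathbb Z$, let

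$$I_j=[\varrho^j,\varrho^{j+1}),\qquad p_j=\varrho^{-2aj}e^{-b\varrho^{-2j}},\qquad A_j=p_j^{1/\sigma}/\varepsilon.$$

The density of log ς is at least $cp_j$ when $\varsigma\in I_j$, and at most $Cp_j$ when $\varsigma\in I_{j-1}$. Consequently $\nu_\varepsilon$ gives the block of scales $I_j$ a mass of at most $C\varepsilon^{1-\sigma}p_j=C\varepsilon A_j^\sigma$.

The sequence $p_j$ decays at least geometrically in both directions, and each interval $[x,2x]$ contains a bounded number of the $A_j$. Fix a large $A_*$. The blocks with $A_j\le A_*$ carry a total mass of at most $C\varepsilon A_*^\sigma$, and we discard them.

Consider a block with $A=A_j>A_*$. Put $e=\sigma(1-\sigma)/6$, and fix an integer $p$ with $e(p+1)\ge2$. Divide $\log I_j$ into equal intervals of length $h\asymp A^{-e}$. Their products with $\{0\le z\le h\}$ are squares.

In each square, take $(p+1)^2$ disjoint subsquares of side $ch$ around the nodes of a regular interior grid. If c is small, any choice of one point in each subsquare determines interpolation by polynomials of degree at most p in each variable. By continuity and scaling, the Lagrange polynomials are bounded on the square by a constant.

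Let $s_j=\varepsilon A^{(1+\sigma)/2}$, which lies between ε and a constant. As in Lemma 4, extract from the Poisson process, in each subsquare, a group of atoms with jumps $s_jV$, where $V\sim\pi_*$. Its expected size can be taken of order $s_j^{-\sigma}p_jh^2\asymp A^e$. All the groups of the block are non-empty, except with probability at most $CA^ee^{-cA^e}$.

Select one atom from each group. Add to its jump the integral, over its square, of its Lagrange polynomial with respect to $\nu_\varepsilon$. These increments do not depend on the selected V's, and their absolute values sum to at most $C\varepsilon A^\sigma$. Relative to $s_j$, this sum is at most $CA^{-(1-\sigma)/2}$. The jumps therefore stay positive, and by Lemma 1 their law changes by at most $CA^{-(1-\sigma)/2}$ in total variation.

On each square, the increments and $\nu_\varepsilon$ have the same moments up to order p. The derivatives of $\theta\mapsto k(\cdot;\theta)$ are bounded in $L^1$, uniformly in ς and in bounded z. By Taylor's formula, the increments reproduce the contribution of the block to $\mathbb EF_\le$ with an $L^1$ error of at most $C\varepsilon A^\sigma h^{p+1}\le C\varepsilon/A$.

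Sum over the blocks. We obtain a random function $\tilde F$ whose law is within $CA_*^{-e}$ of that of $F_>$. Outside an event of probability at most $CA_*^{-e}$, it satisfies $\int|\tilde F-\bar F|\le C\varepsilon A_*^\sigma$. By (1) and Step 1,

$$\limsup_nd_{TV}(\mathbb M_{n,\varepsilon},\mathbb M_{n,0})\le CA_*^{-e}.$$

Letting $A_*\to\infty$ proves (i).

(ii) Let $\delta=1/\log(n\varepsilon)$ and $x_n=\delta\,n^{\sigma/(2a)}$. We use the event $\{\max_i|X_i|>x_n\}$ as a test.

Under the NGG model, the expected number of atoms with $\varsigma\ge x_n$ and $J\ge\delta^{-a/\sigma}/n$ is at least $c\delta^{-a}$, which tends to infinity. One such atom gives $\{|x|>x_n\}$ a probability of at least $c\delta^{-a/\sigma}/(nT)$. The event therefore has probability tending to one.

Now consider the jumps larger than ε. The expected number of those with $\varsigma>\delta x_n$ is at most

$$C\varepsilon^{-\sigma}(\delta x_n)^{-2a}=C(n\varepsilon)^{-\sigma}\delta^{-4a}\to0.$$

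For the others, let $Q(\theta)=\int_{|x|>x_n}k(x;\theta)\,dx$. Jensen's inequality gives $\mathbb E(Q^\sigma\mid\varsigma)\le2e^{-cx_n^2/\varsigma^2}$ under $P_0$. Since $\int\min(1,sx)\rho_\sigma(s)\,ds\le Cx^\sigma$,

$$\mathbb E\sum_{j:\,\varsigma_j\le\delta x_n}\min\{1,nJ_jQ(\theta_j)\}\le Cn^\sigma\int_0^{\delta x_n}e^{-cx_n^2/\varsigma^2}\varsigma^{-2a-1}d\varsigma\le C\delta^{-2a}e^{-c/\delta^2}\to0.$$

Thus $n\sum_{J_j>\varepsilon}J_jQ(\theta_j)\to0$ in probability. By Section 2, this remains true with the additional atom, and after normalization. Under $\mathbb M_{n,\varepsilon}$ the event has probability tending to zero. □

## 7 Conclusions

We have located the level at which the truncation of an NGG mixing measure stops being visible in the data. It is $n^{-\gamma+o(1)}$ for the Gaussian location mixture, and of order $1/n$ for the univariate location-scale mixture. At these levels the number of retained jumps is sublinear in n for every σ ∈ (0,1). The explosion of the standard bound as σ approaches one is therefore not a feature of these two models.

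In the location model, the data can choose ε only down to the threshold. Below it the prior makes the choice, and that choice still changes the number of clusters by a power of n. The discount parameter can be learned, but at the rate $(\log n)^{-1-d/2}$, against $n^{-\sigma/2}$ for directly observed species.

The results have limitations. They concern data drawn from the model, and they do not compare the posteriors at an arbitrary fixed dataset. They are asymptotic, and the correction W is not small at moderate sample sizes. We have not shown that W is the smallest possible width of the transition window. The threshold for multivariate mixtures with unknown covariances, and the rate for σ under (LS), remain open.

## APPENDIX: DETAILS ON HERMITE FUNCTIONS

We prove Lemma 3. Note that $u^3L=\log L$ and $uW=(\log L)^{4/3}$, so that $L^Ce^{-cuW}$ is negligible.

(a) Taking $y'=y$ in (3) gives

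$$|H(y)|^2\le e^{u(m+d/2)}(2\pi\sinh u)^{-d/2}e^{-\tanh(u/2)|y|^2}.$$

We have $\tanh(u/2)\ge u/2-u^3/24$. Hence, for $|y|^2\ge2m$,

$$|H(y)|^2\le L^Ce^{-u(|y|^2-2m)/3}.$$

On $B^c$ we have $|y|^2\ge2m+W$. Both the supremum and the integral of $|H|^2$ over $B^c$ are therefore at most $L^Ce^{-uW/6}$.

(b) In one dimension, $h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1}$. So a partial derivative of order $j\le d$ of g has $L^2$ norm at most $\{2(m+d)\}^{j/2}\|g\|_2$. The Sobolev and Poincaré inequalities, rescaled to a cube Q of side η, give

$$\eta^d\sup_{y,y'\in Q}|g(y)-g(y')|^2\le C\sum_{1\le|\mathbf j|\le d}\eta^{2|\mathbf j|}\int_Q|\partial^{\mathbf j}g|^2.$$

For small $c_*$, the sum of the right side over all cubes is at most $\|g\|_2^2/16$. By (a) and the Cauchy–Schwarz inequality, $\int_{B^c}g^2=o(\|g\|_2^2)$. The triangle inequality now gives

$$\Big(\eta^d\sum_Qg(y_Q)^2\Big)^{1/2}\ge\|g\|_{L^2(B)}-\|g\|_2/4\ge\|g\|_2/2.$$

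(c) Complete the square in (3) with $y'=y_0\cosh u$. This gives

$$g(y)=(2\pi\sinh u)^{d/2}\,e^{\sinh(2u)|y_0|^2/4}\sum_{\mathbf k}e^{-u(|\mathbf k|+d/2)}h_{\mathbf k}(y_0\cosh u)\,h_{\mathbf k}(y).$$

We have $\sinh(2u)|y_0|^2/4\le u|y_0|^2/2+C\log L$ and $\sum_{|\mathbf k|>m_-}e^{-u|\mathbf k|}\le L^Ce^{-um_-}$. Since $|h_{\mathbf k}|\le1$,

$$\sup|g-g^-|\le L^Ce^{-u(m_--|y_0|^2/2)}\le L^Ce^{-uW/2}.\qquad\square$$
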